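# On matrix functions via parallel sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Our starting point is Sra's paper *On the matrix square root via geometric optimization* (arXiv:1507.08366), which minimizes a sum of S-divergences and arrives at Ando's iteration $X\leftarrow[(X+A)^{-1}+(X+I)^{-1}]^{-1}$ for $A^{1/2}$. This iteration uses only sums and parallel sums, and it converges from every positive definite start without any commutativity. We ask which other matrix functions can be computed in this way when finitely many matrices are iterated together. We show that they are *exactly the positive operator monotone functions that are algebraic over $\mathbb Q$*. If positive scalar multiples are also allowed, one obtains exactly the algebraic positive operator monotone functions. In circuit language, the Bott–Duffin theorem extends from rational to algebraic impedances once a series-parallel network may contain copies of itself.

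## 1 Introduction

The parallel sum $P:Q=(P^{-1}+Q^{-1})^{-1}$ of positive definite matrices comes from circuit theory [1]. Like the ordinary sum, it preserves positive definiteness and is monotone in both arguments. Sra [18] computes the matrix square root by minimizing $\delta_S^2(X,A)+\delta_S^2(X,I)$, where $\delta_S^2$ is the S-divergence. His optimality condition leads to the iteration
$$X\leftarrow (X+A):(X+I), \tag{1.1}$$
first studied by Ando [4]. Sra's convergence proof rests on how sums and inverses behave in the Thompson metric, and it uses little that is special to the square root.

We therefore ask: *which matrix functions have an iteration like (1.1)?* Two conditions are clearly needed. The function must be operator monotone, because every step is. It must be algebraic, because it solves finitely many rational equations. One might expect further obstructions, since the polynomial equation of a typical algebraic function involves products and differences, and neither is available.

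Our paper has two messages.

▶ There is no further obstruction. Every algebraic positive operator monotone function, and hence every algebraic Kubo–Ando mean, is the exact limit of a globally and linearly convergent iteration of this kind.

▶ The reason is that products and differences can be simulated. After a Cayley transform, networks span a normed algebra, and *feedback makes this algebra closed under the implicit function theorem*.

### 1.1 Summary of existing results

We know of no earlier characterization of these functions. The closest results are the following.

1. **Finite networks.** Without iteration, sums, parallel sums and positive multiples yield exactly the rational positive operator monotone functions. This is a form of Foster's theorem [9]. Kubo and Ando [12] represent every operator mean by parallel sums, using an integral over infinitely many of them.
2. **Ladders.** Ando [4] and Anderson, Morley and Trapp [2] solve particular fixed-point equations in terms of the geometric mean. Thompson-metric analyses of such equations appear in [13, 18].
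3. **Synthesis.** Bott and Duffin [6] proved that every nonzero rational positive-real function $Z(s)$ can be built from $s$, $1/s$ and $1$ by sums, parallel sums and positive multiples; see [11] for a modern account. Here *positive-real* means holomorphic with $\operatorname{Re}Z\ge0$ on $\operatorname{Re}s>0$, and real for $s>0$. We use this theorem, as well as the transformation of Richards [14] on which it rests.
4. **Rational powers.** Finite systems of geometric means describe $A^t$ for rational $t\in[0,1]$. This idea underlies the semidefinite representations in [8, 10, 15], and we borrow it in Lemma 4(d).

Cones of positive-real functions closed under inversion, like our cone $\mathcal Z$ below, are studied in [7]. Presenting an algebraic function by a nonsingular polynomial system is an idea of Artin and Mazur [5].

## 2 Parallel-sum iterations

A *network* is an expression built from variables by sums, parallel sums and multiplication by positive scalars. Consider a system
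$$X_i=\Phi_i(X_1,\dots,X_p,A,I),\qquad i=1,\dots,p, \tag{2.1}$$
in which each $\Phi_i$ is a network. We call it *grounded* if from every unknown one can reach $A$ or $I$ by repeatedly passing from an unknown to a variable on the right side of its equation.

A function $f:(0,\infty)\to(0,\infty)$ is *realizable* if some grounded system has, for every scalar $A=a>0$, a positive solution $x(a)$ with $x_1(a)=f(a)$. We write $\mathcal R$ for the set of realizable functions. A function is *algebraic* if $P(a,f(a))\equiv0$ for a nonzero real polynomial $P$. It is *algebraic over $\mathbb Q$* if $P$ can be taken with rational coefficients.

**Theorem 1.** *A function $f:(0,\infty)\to(0,\infty)$ is realizable if and only if it is operator monotone and algebraic. It is realizable by sums and parallel sums alone if and only if it is operator monotone and algebraic over $\mathbb Q$.*

We prove necessity in §2.1 and sufficiency in §3.

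**Corollary 2.** *Every nonzero algebraic positive-real function $Z(s)$ is the first component of the positive solution of a grounded system with inputs $s$ and $1/s$, for $s>0$.*

*Proof.* Positive-real functions satisfy $|\arg Z(s)|\le|\arg s|$. Hence $\sqrt a\,Z(\sqrt a)$ has nonnegative imaginary part in the upper half-plane and is operator monotone. Realize it, put $a=s^2$, and divide all variables by $s$. ∎

### 2.1 Algorithm for a realizable function

Given a system that realizes $f$, we run

> Choose any $X_1^{(0)},\dots,X_p^{(0)}\succ0$.
>
> $X_i^{(k+1)}\leftarrow\Phi_i(X^{(k)},A,I)$ for $i=1,\dots,p$ and $k=0,1,\dots$

Three comments are in order.

1. The iteration never subtracts, and every intermediate matrix is positive definite.
2. Groundedness is needed for a positive definite limit that is independent of the start. The unknowns that cannot reach $A$ or $I$ form a closed homogeneous subsystem, so their limit scales with their initial values.
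3. Networks commute with congruences. Replacing $I$ by $B\succ0$ therefore computes $B^{1/2}f(B^{-1/2}AB^{-1/2})B^{1/2}$, which for $f(1)=1$ is the Kubo–Ando mean associated with $f$.

Let $\delta_T(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|$ be the Thompson metric.

**Theorem 3 (Convergence).** *Let $A\succ0$ and $\delta_k=\max_i\delta_T(X_i^{(k)},x_i(A))$. There is a $\tau<1$, depending only on the system and the spectrum of $A$, such that*
$$e^{\delta_k}-1\le\tau^{\lfloor k/p\rfloor}(e^{\delta_0}-1).$$

*Proof.* Fix an eigenvalue $a$ of $A$, and put $M_{ij}=x_j\,\partial_j\Phi_i/x_i$ at $x=x(a)$. A scalar network is concave and homogeneous of degree one, and it has a positive derivative in each variable that occurs in it. By Euler's identity the row sums of $M$ are at most $1$, with strict inequality when $\Phi_i$ contains $A$ or $I$. Groundedness gives $M^p\mathbf 1\le\tau\mathbf 1$, with one $\tau<1$ for all eigenvalues.

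For a vector $v\ge0$ we have, componentwise,
$$\Phi\big((1+v)x\big)\le(1+Mv)x,\qquad \Phi\big(x/(1+v)\big)\ge x/(1+Mv).$$
The first inequality is concavity. So is the second, because $1/\Phi_i$ is a network in the reciprocals of its arguments and has the same logarithmic derivatives.

The two runs started at $e^{\pm\delta_0}x(A)$ consist of functions of $A$, so these scalar bounds apply to them. By monotonicity they enclose $X^{(k)}$. ∎

*Proof of necessity in Theorem 1.* The iterates started at $X_i=I$ are operator monotone functions of $A$, and hence so is their limit $f$. Theorem 3 also shows that the positive solution is unique. By the Tarski–Seidenberg theorem the graph of $f$ is semialgebraic, so $f$ is algebraic. If no scalars occur, the graph is semialgebraic over $\mathbb Q$. ∎

*Remark.* By monotonicity and Theorem 3, $Y\preceq f(A)$ holds exactly when there are $X_i\succeq0$ with $Y\preceq X_1$ and $X_i\preceq\Phi_i(X,A,I)$. For $P,Q\succeq0$, the inequality $Z\preceq P:Q$ is equivalent to $\left[\begin{smallmatrix}P-Z&P\\P&P+Q\end{smallmatrix}\right]\succeq0$ [3]. So $2\times2$ block inequalities describe the matrix hypograph of every function in Theorem 1, as they do for rational powers [8, 15] and in the scalar case [16].

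**Example 1.** The positive root $y=f(a)$ of the quintic $y(y+1)(y+2)(y+3)(y+4)=a$ is operator monotone [19]. Hence $f(A)$ can be computed by iterating sums and parallel sums alone. In contrast, no system computes $\log(I+A)$, the logarithmic mean, or $A^t$ for irrational $t$.

## 3 Constructing the iteration

From now on, "operator monotone" includes positivity on $(0,\infty)$. By Löwner's theorem [17, Chs. 6 and 12], such functions are those that extend holomorphically to the upper half-plane with argument in $[0,\pi]$. Equivalently, they have the form
$$f(a)=f(0)+f_\infty a+\int_{(0,\infty)}\frac a{a+t}\,d\mu(t),\qquad f(0),f_\infty\ge0,\quad\mu\ge0. \tag{3.1}$$
The *dual* $a/f(a)$ and the *transpose* $af(1/a)$ are again operator monotone.

We call the first two terms of (3.1), and the terms coming from point masses, the *atoms* of $f$. Nonzero atoms are realizable, since $a/(a+t)=(a/t):1$. This settles the rational case.

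If $f$ is algebraic, it has finitely many atoms, and the rest of $\mu$ is $\rho(t)\,dt/(\pi t)$ with $\rho(t)=\operatorname{Im}f(-t+i0)$. We call $\rho$ the *density* of $f$, and we call $\int\frac a{a+t}\frac{\rho(t)}{\pi t}\,dt$ the *transform* of $\rho$.

### 3.1 An algebra of networks

**Lemma 4.**

*(a) Suppose finitely many positive functions solve a grounded system whose inputs are realizable functions. Then they are realizable. In particular, $\mathcal R$ is closed under networks.*

*(b) If $f,g,h\in\mathcal R$, then $h\,f(g/h)\in\mathcal R$. In particular, $\mathcal R$ is closed under transposition.*

*(c) $\mathcal R$ is closed under duality.*

*(d) If $g,h\in\mathcal R$ and $\theta\in[0,1]$ is rational, then $g^\theta h^{1-\theta}\in\mathcal R$.*

*Proof.* For (a), append the systems of the inputs. For (b), use the system of $f$ with inputs $g,h$ in place of $a,1$. For (c), the functions $a/x_i$ solve the system obtained by exchanging sums with parallel sums, scalars with their reciprocals, and $A$ with $I$. For (d), the functions $x_j=a^{j/n}$ solve
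$$x_j=(x_j+x_{j-1}):(x_j+x_{j+1}),\qquad0<j<n,$$
with $x_0=1$ and $x_n=a$. Now apply (b). ∎

Fix $w\in\mathcal R$, write $\kappa(r)=(r-1)/(r+1)$, and define
$$\mathcal Z=\{r:\ wr\in\mathcal R\text{ and }w/r\in\mathcal R\},\qquad\mathcal S=\kappa(\mathcal Z).$$
The set $\mathcal Z$ contains $1$ and is closed under inversion and positive multiples. It is closed under sums because $w/(r+s)=(w/r):(w/s)$. Thus it is closed under networks, and by Lemma 4(d) also under rational weighted geometric means.

Let $\mathcal B$ be the real linear span of $\mathcal S$, with the norm
$$\|T\|=\inf\Big\{\sum|c_j|:\ T=\sum c_jS_j\text{ (a finite sum)},\ S_j\in\mathcal S\Big\}.$$
For $r\in\mathcal Z$, both $wr$ and $w/r$ have argument in $[0,\pi]$ on the upper half-plane, so $|\arg r|\le\pi/2$ there. Consequently
$$|T(a)|\le\|T\|\qquad(\operatorname{Im}a>0,\ T\in\mathcal B). \tag{3.2}$$

**Lemma 5.**

*(i) $\mathcal B$ is an algebra, $\|1\|\le1$, and $\|ST\|\le\|S\|\|T\|$.*

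*(ii) If $\|T\|<1$, then $1+T\in\mathcal Z$. If $\|T\|<\frac12$, then $1/(1-T)$ lies in $\mathcal B$ and has norm at most $2$.*

*(iii) Let $y_1,\dots,y_q:(0,\infty)\to(-1,1)$ satisfy $y_i=Q_i(y_1,\dots,y_q)$. Suppose each $Q_i$ is a polynomial with coefficients in $\mathcal B$ whose norms sum to less than $\frac18$. Then $y_i\in\mathcal S$ for all $i$.*

*Proof.* (i) The set $\mathcal S$ contains the constants in $(-1,1)$. It is closed under negation and products, because
$$-\kappa(r)=\kappa(1/r),\qquad\kappa(r)\kappa(s)=\kappa\Big((r:s)+\frac1{r+s}\Big).$$

(ii) Write $T=\sum c_j\kappa(r_j)$ with $c_j>0$ and $\sum c_j<1$. Then
$$1+T=\Big(1-\sum c_j\Big)+\sum2c_j(r_j:1)\in\mathcal Z.$$
If $\|T\|<\frac12$, then $1-2T\in\mathcal Z$ and $1/(1-T)=1-\kappa(1-2T)$.

(iii) Put $r_i=(1+y_i)/(1-y_i)$. Let $\mathcal R'$ consist of all networks in the functions $wr_i$, $w/r_i$ and the elements of $\mathcal R$. Define $\mathcal Z'$ and $\|\cdot\|'$ from $\mathcal R'$ as above. Parts (i) and (ii) still hold, since they use only closure under networks.

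Now $\|y_i\|'\le1$, and the equations improve this to $\|y_i\|'<\frac18$. By (ii), $\|r_i-1\|'=\|2y_i/(1-y_i)\|'<\frac12$, so $s_i=2r_i-1$ lies in $\mathcal Z'$. Therefore
$$wr_i=\tfrac12(w+ws_i),\qquad w/r_i=2\big(w:(w/s_i)\big)$$
is a system of network equations for the $2q$ functions on the left. Every equation contains $w\in\mathcal R$, so the system is grounded. Lemma 4(a) gives $r_i\in\mathcal Z$. ∎

### 3.2 Algebraic functions on slit domains

Let $[\alpha_j,\beta_j]$, $1\le j\le m$, be disjoint nondegenerate closed intervals in $[0,\infty]$, listed in increasing order. We call them *bands*. Let $\Omega$ be the Riemann sphere with the slits $[-\beta_j,-\alpha_j]$ removed, and let $\overline\Omega$ be $\Omega$ with both edges of each slit attached. Put
$$\ell_t=\frac{a+t}{1+t},\quad\ell_\infty=1,\qquad w_j=(\ell_{\alpha_j}/\ell_{\beta_j})^{1/2},\qquad w=\prod_jw_j,\qquad\zeta_j=\kappa(w_j).$$
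The function $\zeta_j$ maps the complement of the $j$th slit conformally onto the unit disk. In the coordinate $z=(a+1)/(a-1)$ the slits are disjoint intervals $[c_j-R_j,c_j+R_j]\subseteq[-1,1]$, and
$$z=c_j+\tfrac12R_j(\zeta_j+\zeta_j^{-1}). \tag{3.3}$$

On the upper half-plane, the argument of a product of distinct $w_j^2$ is the total angle subtended by the corresponding slits. Such a product is therefore a rational operator monotone function. By Lemma 4(d), $w$, $ww_j$ and $w/w_j$ are realizable. We form $\mathcal Z$ and $\mathcal B$ with this $w$, so that $w_j\in\mathcal Z$ and $\|\zeta_j\|\le1$.

Let $\mathcal H$ be the algebra of functions holomorphic on $\Omega$, continuous on $\overline\Omega$ and real on $(0,\infty)$, with supremum norm $|\cdot|_\infty$. Cauchy's formula splits each $F\in\mathcal H$ as
$$F=\sum_jF_j(\zeta_j),\qquad\sum_j|F_j|_\infty\le C|F|_\infty. \tag{3.4}$$
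Here the $F_j$ lie in the disk algebra, have real Taylor coefficients, and are unique up to additive constants. The constant $C$ depends only on the bands, and $C=1$ if $m=1$. In particular, $\mathcal P=\mathbb R[\zeta_1]+\dots+\mathbb R[\zeta_m]$ is uniformly dense in $\mathcal H$.

**Theorem 6.** *Every algebraic $F\in\mathcal H$ lies in $\mathcal B$ and satisfies $\|F\|\le C|F|_\infty$.*

*Proof.* **Step 1: polynomials.** Let $P$ be a real polynomial with $|P|<1$ on the closed disk. Then $\kappa^{-1}\circ P\circ\kappa$ is rational and positive-real. The Bott–Duffin theorem, applied with $s=w_j$, gives $P(\zeta_j)\in\mathcal S$. By (3.4), the claimed inequality holds on $\mathcal P$.

Let $\mathcal B_0$ be the $\|\cdot\|$-closure of $\mathcal P$ in $\mathcal B\cap\mathcal H$. By (3.2), convergence in this norm implies uniform convergence, so the inequality holds on $\mathcal B_0$ too. It remains to show that $\mathcal B_0$ contains every algebraic $F\in\mathcal H$.

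**Step 2: products.** For $i\ne j$, equation (3.3) gives
$$2(c_i-c_j)=R_j(\zeta_j+\zeta_j^{-1})-R_i(\zeta_i+\zeta_i^{-1}).$$
Multiply by $\zeta_i^k\zeta_j^l$ with $k,l\ge1$. This expresses that monomial as a combination of four monomials with nonnegative exponents. The absolute values of the coefficients sum to $\sigma=(R_i+R_j)/|c_i-c_j|<1$.

Repeat this on every monomial that is not yet in $\mathcal P$. After $N$ rounds, the part outside $\mathcal P$ has norm at most $\sigma^N$. Hence $\zeta_i^k\zeta_j^l\in\mathcal B_0$, and $\mathcal B_0$ is an algebra.

**Step 3: implicit functions.** Let $P$ be a vector of polynomials in $q$ variables with coefficients in $\mathcal B_0$. Suppose that $F\in\mathcal H^q$ satisfies $P(F)=0$, and that the Jacobian $P'(F)$ has a left inverse $G$ with entries in $\mathcal H$. We claim that $F\in\mathcal B_0^q$.

Choose $\tilde F,\tilde G$ with entries in $\mathcal P$, uniformly within $\eta^2$ of $F,G$. Then $y=(F-\tilde F)/\eta$ satisfies $|y_i|\le\eta$ and
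$$y=y-\eta^{-1}\tilde G\,P(\tilde F+\eta y). \tag{3.5}$$
Expand the right side as a polynomial in $y$. Its constant term is $-\eta^{-1}\tilde GP(\tilde F)$, and its linear coefficient is $I-\tilde GP'(\tilde F)$. Every higher coefficient carries a factor $\eta$. All these coefficients lie in $\mathcal B_0$ and are uniformly $O(\eta)$, so their norms are $O(\eta)$ by Step 1.

For small $\eta$, Lemma 5(iii) gives $y_i\in\mathcal S$. Thus $F_i\in\mathcal B$ and $\|F_i-\tilde F_i\|\le\eta$, which proves the claim.

**Step 4: roots at the boundary.** Fix $j$, a number $c\in[-1,1]$ and an integer $n\ge2$. Put
$$Z=\frac{1-2c\zeta_j+\zeta_j^2}{2-2c\zeta_j}=\frac12\Big(1-\zeta_j\,\frac{c-\zeta_j}{1-c\zeta_j}\Big).$$
As a function of $\zeta_j$, this is holomorphic near the closed disk and has nonnegative real part on it. Its only zeros there are simple zeros at the points of the unit circle with real part $c$. Bott–Duffin gives $Z\in\mathcal Z$. Also $Z\in\mathcal B_0$: it is a polynomial if $c=\pm1$, and Step 3 applies otherwise. Step 3 then gives $(Z+\varepsilon)^{1/n}\in\mathcal B_0$ for every $\varepsilon>0$.

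We claim that $Z^{1/n}\in\mathcal B_0$. With $s=Z/\varepsilon$ and $v=(1+s)^{1/n}$ we have
$$\frac1{v-1}=\sum_{i=0}^{n-1}\Big(1+\frac1s\Big)^{i/n}\Big(\frac1s\Big)^{1-i/n},\qquad v-s^{1/n}=\frac{v^{1-n}}{1+\sum_{i=1}^{n-1}(s:1)^{i/n}}.$$
Both sums lie in $\mathcal Z$. For every $r\in\mathcal Z$, the function $1/(1+r)=\frac12(1-\kappa(r))$ has norm at most $1$. The first identity therefore gives $\|1/v\|\le1$, and then the second gives $\|v-s^{1/n}\|\le1$. Hence $\|(Z+\varepsilon)^{1/n}-Z^{1/n}\|\le\varepsilon^{1/n}$, and the claim follows.

**Step 5: the general case.** Let $F\in\mathcal H$ be algebraic. In the coordinates $\zeta_j$, it has finitely many branch points on the boundary of $\overline\Omega$. Let $n$ be a common multiple of their orders. Let $g$ be the list consisting of all the $\zeta_j$ and, for each branch point, the root $Z^{1/n}$ from Step 4 that vanishes there. All members of $g$ lie in $\mathcal B_0$.

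Let $\Gamma$ be the smooth projective curve of the real function field $K=\mathbb R(g,F)$. Near any point of $\overline\Omega$, all elements of $K$ are meromorphic functions of a single member of $g$. This member is a root $Z^{1/n}$ if one vanishes at the point, and a suitable $\zeta_j$ otherwise. So each point of $\overline\Omega$ determines a complex point of $\Gamma$ at which $g$ and $F$ are finite and $dg\ne0$.

Remove from $\Gamma$ the poles of $g$ and $F$ and the common zeros of $dg$. This leaves a smooth affine curve defined over $\mathbb R$. Its coordinate ring $\mathcal O$ is contained in $\mathcal H$, by the previous paragraph. Write $\mathcal O=\mathbb R[g,Y_1,\dots,Y_q]$ with $Y_1=F$, and let the polynomials $P(g,Y)$ generate the ideal of relations.

The matrix $\partial P/\partial Y$ has full column rank at every complex point of this curve, since a kernel vector would be a tangent vector annihilated by $dg$. By the Nullstellensatz its maximal minors generate the unit ideal, so it has a left inverse over $\mathcal O$. Step 3 gives $F\in\mathcal B_0$. ∎

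### 3.3 Proof of sufficiency in Theorem 1

Theorem 6 realizes small algebraic perturbations of $w$. To reach all functions we need two further lemmas, which we prove in the appendix. We say that $f$ *reduces to* $g$ if $g\in\mathcal R$ implies $f\in\mathcal R$.

**Lemma 7 (One band).** *Let $f$ be algebraic and operator monotone, with no atoms. Suppose its density vanishes outside $[\alpha,\beta]$ and is continuous and positive on $(\alpha,\beta)$. Then $f\in\mathcal R$.*

**Lemma 8 (Standard form).** *Every nonrational algebraic operator monotone function reduces to an algebraic operator monotone $f$ with the following properties.*

1. *The density is supported on finitely many disjoint bands, and is continuous and positive inside each band.*
2. *The density is comparable to $|t-e|^{1/2}$ at each finite end $e$ of a band, and to $t^{1/2}$ at an infinite end.*
3. *The only possible atom is $f(0)$, and $f(0)>0$ exactly when $\alpha_1>0$.*

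Let $f$ be in standard form, and use the notation of §3.2 for its bands. We will write $f$ as a sum of a constant, one-band functions, and a multiple of a slightly perturbed model function.

**The model.** Put $v=\prod_{\beta_j<\infty}w_j$. Then $\operatorname{Re}v\ge0$ on $\Omega$, and $w/v$, which is $1$ or $w_m$, is realizable. Define
$$W=\frac w{1+v},\qquad V=\frac w{(1+v)^2}.$$
We claim that
$$W+Vq\in\mathcal R\quad\text{for every algebraic }q\in\mathcal H\text{ with }|q|_\infty\text{ small enough.} \tag{3.6}$$
Indeed, $|v/(1+v)|\le1$, so $T=q\big/\big(1-\frac{qv}{1+v}\big)$ is a small algebraic element of $\mathcal H$. Theorem 6 and Lemma 5(ii) give $w(1+T)\in\mathcal R$. A direct computation shows that $\big(w(1+T)\big):(w/v)=W+Vq$.

**The decomposition.** Let $E$ be the space of functions $g$ of the form
$$\frac{g(a)}{a-1}=\lambda_0+\lambda z+\sum_jG_j(\zeta_j),\qquad G_j(\zeta)=\lambda_j\zeta+(1-\zeta^2)q_j(\zeta), \tag{3.7}$$
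where the $\lambda$'s are real and the $q_j$ lie in the disk algebra and have real coefficients. This representation is unique. We norm $E$ by the sum of the absolute values of the $\lambda$'s and the supremum norms of the $q_j$.

Both $f$ and $W$ lie in $E$. To see this, subtract the pole at $z=\infty$ and apply (3.4). At $\zeta_j=\pm1$, both quotients by $a-1$ have the form $c+c'(\zeta_j\mp1)+o(|\zeta_j\mp1|)$, so the $q_j$ are continuous there. For $f$ this expansion follows from properties 2 and 3 and Puiseux's theorem (see §A.1).

On the $j$th band, with $\zeta_j=e^{i\theta}$ and $0\le\theta\le\pi$, the density of $g\in E$ is
$$(1+t)\,\sin\theta\,\big(2\operatorname{Re}(\zeta_jq_j(\zeta_j))-\lambda_j\big).$$
For $g=f$ the last factor is strictly positive on $[0,\pi]$, by properties 1 and 2. It therefore stays positive on a neighborhood of $f$ in $E$. Fix $\varepsilon>0$ so small that $g=f-\varepsilon W$ lies in this neighborhood, and that $g(0)>0$ if $\alpha_1>0$. If $\alpha_1=0$, then $g(0)=0$.

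The elements of $E$ with polynomial $q_j$ form a dense subspace. We can choose such an element $k$, arbitrarily close to $g$, so that $(g-k)/(a-1)$ vanishes at all ends of the slits and at $a=\infty$. Indeed, these finitely many evaluations form a continuous linear map. The dense subspace has the same image as $E$ under it, so small errors in the values can be corrected within that subspace.

The function $k$ is realizable. Let $k_j$ be the transform of its density on the $j$th band. The difference between $k_j$ and $(a-1)G_j(\zeta_j)$, with $G_j$ taken from $k$, has no jump across the slit and is $O(|a|)$. It is therefore affine, so $k_j$ is algebraic, and $k_j\in\mathcal R$ by Lemma 7. Since $k=o(a)$, we get $k=k(0)+\sum_jk_j$, with $k(0)\ge0$.

Finally, consider $V/(a-1)$ on $\overline\Omega$. It has a simple zero, in the coordinate $\zeta_j$, at each end of each slit. It has a simple zero at $a=\infty$ if $\beta_m<\infty$, and a simple pole at $z=\infty$. It has no other zeros or poles. By our vanishing conditions, (3.7) and Cauchy's estimates, $(g-k)/V$ is bounded by a constant times $\|g-k\|_E$. Being bounded and algebraic, it lies in $\mathcal H$. So $q=(g-k)/(\varepsilon V)$ satisfies (3.6) when $k$ is close enough to $g$, and
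$$f=k+\varepsilon(W+Vq)\in\mathcal R.$$

**Removing the scalars.** Now let $f$ be any operator monotone function that is algebraic over $\mathbb Q$, so that its graph is semialgebraic over $\mathbb Q$. Fix the shape of a system realizing $f$. The vectors of positive scalars for which this shape realizes $f$ form a nonempty set that is semialgebraic over $\mathbb Q$. By Tarski's transfer principle, it contains a vector of real algebraic numbers.

A rational multiple is a combination of repeated sums and repeated parallel sums. For an algebraic number $c>0$, we use Lemma 5 with $w=1$, with rational scalars throughout, and with $\mathcal R$ replaced by the constants realizable from the single input $1$. Its proof is unchanged.

Apply (3.5) to the minimal polynomial $P$ of $c$, with rational $\eta$ and with rational approximations $\tilde c$ of $c$ and $\tilde G$ of $1/P'(c)$. We get $c=\tilde c+\eta y$ with $y\in\mathcal S$, and hence $c\in\mathcal Z$ for small $\eta$. By homogeneity, the resulting system multiplies its single input by $c$. Substituting such systems for the scalar multiplications preserves groundedness. ∎

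## 4 Conclusions

We have determined the reach of iterations like (1.1): with positive scalars allowed, they compute exactly the algebraic operator monotone functions. Each such iteration keeps all its matrices positive definite and converges linearly from any positive definite start. The result concerns existence. Our proof gives no useful bound on the number $p$ of unknowns, and we make no claim that these iterations compete with Newton-type methods. Finding the smallest system for a given function remains open.

## A Technical details

### A.1 Exponents

Let $f$ be algebraic and operator monotone, with no atom at $t_0\in(0,\infty)$. Near $-t_0$, in the upper half-plane, $f$ has a Puiseux expansion $\sum_\theta c_\theta(a+t_0)^\theta$ with rational exponents $\theta>-1$. So on each side of $t_0$ the density has an expansion in powers of $u=|t-t_0|$. We call its leading exponent the *exponent on that side*, and set it to $\infty$ if the density vanishes there. We record the two exponents as a pair $(\gamma,\gamma')$ with $\gamma\le\gamma'$. Two facts follow from the expansion.

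**(E1)** A term with integer $\theta$ contributes $\operatorname{Im}(c_\theta)(t_0-t)^\theta$ to the density on both sides. Hence the density has no integer terms below $\gamma'$. By positivity, if $\gamma$ is an integer, then it is even and equals $\gamma'$.

**(E2)** A nonzero term with noninteger $\theta$ cannot be real on both sides. Hence, for finite $\gamma$, the function $f$ is a real polynomial plus $c(a+t_0)^\gamma$ plus higher terms, with $c\ne0$.

At $t_0=0$ there is only one side. The density has no integer terms there, and its exponent is positive. We define the exponent at $\infty$ as that of the transpose at $0$.

For $f$ without atoms, let $Df$ be the dual $a/f$ with its atoms discarded. Then $f$ reduces to $Df$, whose density is $t\rho/|f|^2$. If the exponent at $0$ is $\gamma$, then $|f|\asymp|a|^{\min(\gamma,1)}$ there, so $D$ changes this exponent to $|\gamma-1|$. The same holds at $\infty$, because $D$ commutes with transposition.

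### A.2 Proof of Lemma 7

For $t\in[\alpha,\beta]$ write $a+t=b_1(t)\ell_\alpha+b_2(t)\ell_\beta$ with $b_1,b_2\ge0$. Then
$$\frac af=\ell_\beta\,\varphi(\ell_\alpha/\ell_\beta),\qquad\text{where}\quad\frac1{\varphi(y)}=\int\frac{d\mu(t)}{b_1(t)y+b_2(t)}.$$
The function $\varphi$ is algebraic and operator monotone. Its boundary values on the negative axis are finite and nonreal. By Lemma 4, $f$ reduces to $\varphi$ with its atoms discarded. We may therefore assume $[\alpha,\beta]=[0,\infty]$.

The operation $D$ preserves the hypotheses. Applying it repeatedly, we bring the exponents at both $0$ and $\infty$ into $(0,1)$. We now move both to $\frac12$.

Suppose the exponent $\gamma$ at $0$ is not $\frac12$. After applying $D$ if necessary, we have $\gamma<\frac12$. Let $ca^\gamma$ be the leading term of $f$. Choose $\delta=1/n$ so that $\frac12$ and all Puiseux exponents of $f$ at $0$ are multiples of $\delta$. For $\Lambda>0$ put
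$$k=\frac{ca^\gamma}{1+\Lambda(a^\delta+a^\gamma)}=c\Big(a^\gamma:\frac{a^{\gamma-\delta}}\Lambda:\frac1\Lambda\Big)\in\mathcal R.$$
This function has no atoms. Its argument on the negative axis lies in $(0,\pi\gamma)$, so its density is at most
$$\frac{c\,t^\gamma\sin\pi\gamma}{1+\Lambda(t^\delta+t^\gamma)\cos\pi\gamma}.$$
Near $0$ we have $\rho=c\,t^\gamma\sin(\pi\gamma)(1+O(t^\delta))$, and away from $0$ the density $\rho$ is bounded below by a positive constant. So for large $\Lambda$ the function $f-k$ again satisfies the hypotheses. Its exponent at $0$ is $\gamma+\delta$. Its exponent at $\infty$ is unchanged, since $k$ is bounded.

Finitely many such steps, with the same $\delta$, reach the exponent $\frac12$ at $0$. The transposed procedure does the same at $\infty$, and it keeps the exponent $\frac12$ at $0$.

For the single band $[0,\infty]$ we have $w=\sqrt a$. Now $r=f/w$ is an algebraic element of $\mathcal H$, and $\operatorname{Re}r>0$ on the whole boundary. Hence $|r/N-1|_\infty<1$ for large $N$. Theorem 6 with $C=1$ and Lemma 5(ii) give $r\in\mathcal Z$, so $f\in\mathcal R$. ∎

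### A.3 Peeling and flipping

In this subsection $f$ is algebraic and operator monotone, with no atoms. The first operation raises the exponent on one side of a point.

**Lemma 9 (Peel).** *Fix a side of $t_0\in[0,\infty)$ on which the exponent $\gamma$ is finite and not an integer. Let $\gamma^*>\gamma$ be rational and not an integer. Let $\nu\le\infty$ be the exponent of the first integer term of $\rho$ on this side. If $\nu<\gamma^*$, assume that this term is positive.*

*Then $f$ reduces to an algebraic operator monotone function without atoms whose exponent on this side is $\min(\gamma^*,\nu)$. The density changes only on an arbitrarily short interval $0<u<\lambda$ on this side, and it remains continuous and positive for $0<u\le\lambda$.*

*Proof.* Take $\lambda$ so small that $\rho$ is continuous and positive for $0<u<2\lambda$. Let $t_1$ be the point where $u=\lambda$. Consider signed densities
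$$u^\theta(\lambda-u)^{N-\theta}P(u),\qquad0<u<\lambda, \tag{A.1}$$
where $\theta\ge\gamma$ is rational and not an integer, $N>\theta$ is an integer, and $P$ is a real polynomial. Such a density is the boundary imaginary part of a real polynomial times
$$(a+t_1)^N\big((a+t_0)/(a+t_1)\big)^\theta.$$
By Liouville's theorem its transform differs from this product by a polynomial, so the transform is algebraic.

By matching terms in increasing order, choose a finite sum $\rho_0$ of densities (A.1), each with $N-\theta>1$, that has the same noninteger terms below $\gamma^*$ as $\rho$. Put
$$\omega=u^{\gamma^*}(\lambda-u)^{\lceil\gamma^*\rceil-\gamma^*},\qquad L=-\rho_0/\omega,\qquad U=(\rho-\rho_0)/\omega.$$
On $(0,\lambda)$ the functions $L$ and $U$ are continuous, and $L<U$. As $u\to0$, we have $L\to-\infty$, while $U$ has a limit in $(-\infty,\infty]$. As $u\to\lambda$, we have $L\to0$ and $U\to\infty$. By Weierstrass's theorem there is a polynomial $P$ with $L<P<U$ on $[0,\lambda]$, limits included.

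The transform $k$ of $\rho_0+\omega P=\omega(P-L)$ is realizable by Lemma 7. On our interval the density of $f-k$ is $\omega(U-P)$, which has the stated properties. ∎

Call a point $t\in[0,\infty]$ *regular* if one of the following holds:

- the density vanishes near $t$;
- $0<t<\infty$, and the exponents are $(0,0)$ or $(\pm\frac12,\infty)$;
- $t\in\{0,\infty\}$, and the exponent is $\frac12$.

All but finitely many points are regular. A peel at $t_0$ keeps every other regular point regular. The second operation shifts both exponents at once. It adapts the main step of Bott and Duffin.

**Lemma 10 (Flip).** *Let the exponents at $t_0\in(0,\infty)$ be $(\gamma,\gamma')$, with $\gamma$ finite and nonzero. Then $f$ reduces to an algebraic operator monotone function without atoms whose exponents at $t_0$ are*
$$\big(\gamma-2\min(\gamma,1),\ \gamma'-2\min(\gamma,1)\big).$$
*This operation, and also $D$, keeps regular points regular.*

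*Proof.* If $\gamma>0$, the value $y=f(-t_0)$ is real and finite. We first make it zero, allowing atoms to appear at other points for the moment. If $y<0$, pass to the dual, whose value is positive. If $y>0$, there are three cases.

- If $y\le f(0)$, replace $f$ by $f-y$.
- If $y\ge f(\infty)$, replace $f$ by $a/f-a/y$. This removes some or all of the linear atom of the dual.
- Otherwise $y=f(b)$ for some $b>0$. Put $h=(ay-bf)/(f-y)$, which is Richards' transform, and replace $f$ by $a/h$.

In the last case,
$$\frac y{h+b}=\frac{f(a)-f(b)}{a-b}=f_\infty+\int\frac{t\,d\mu(t)}{(a+t)(b+t)},\qquad h(0)=\frac{bf(0)}{y-f(0)}\ge0,$$
so $h$ is operator monotone. Moreover $f=y\big[(\frac ab:\frac ah)+(\frac hb:1)\big]$, so $f$ reduces to $a/h$.

Each of these replacements, and duality itself, has the form $f\mapsto(P_1f+P_2)/(P_3f+P_4)$. The $P_i$ are real polynomials in $a$, and the determinant $\Delta$ has no zero on the negative axis. The density is multiplied by $\Delta/|P_3f+P_4|^2$. So far the values at $-t_0$ have stayed finite, so the exponents at $t_0$ have not changed.

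We now have $|f|\asymp u^{\min(\gamma,1)}$ near $-t_0$. For $\gamma<1$, including $\gamma<0$, this follows from (E2). The value $\gamma=1$ is excluded by (E1). For $\gamma>1$, the linear term of $f$ at $-t_0$ cannot vanish, since (3.1) gives $a/f=O(1/\operatorname{Im}a)$ there. Passing to the dual and discarding atoms yields the stated exponents.

It remains to check regular points. The maps above preserve a vanishing density. They also preserve finite nonreal boundary values, which correspond to the exponents $(0,0)$.

The exponents $(\pm\frac12,\infty)$ mean that the density vanishes on one side and that $f$ or $1/f$ has the form $c+c'(a+t)^{1/2}+o(|a+t|^{1/2})$ with $c'\ne0$. An invertible Möbius map with analytic coefficients preserves this property.

Finally, each replacement preserves the behavior $f\asymp\sqrt a$ at $0$ or at $\infty$. Here we use that the first case cannot occur when $f(0)=0$, and the second cannot occur when $f(\infty)=\infty$. Discarding atoms does not change the density. ∎

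### A.4 Proof of Lemma 8

Discard the atoms. We remove the irregular points $t_0$ one at a time. By §A.3, no new ones appear.

**The points $0$ and $\infty$.** If $t_0=0$, peel to the exponent $N+\frac12$ for a large integer $N$, and apply $D$ a total of $N$ times. If $t_0=\infty$, transpose first.

**One-sided points.** If $0<t_0<\infty$ and $\gamma'=\infty$, there are no integer terms by (E1). Peel to $2N+\frac12$ and flip $N$ times.

**Two-sided points.** If $0<t_0<\infty$ and $\gamma'<\infty$, there are three cases. In each, (E1) justifies the initial peel, which we skip if $\gamma=\gamma'$.

- If $\gamma'$ is an even integer, peel to $(\gamma',\gamma')$. Flipping $\gamma'/2$ times gives $(0,0)$.
- If $\gamma'$ is not an integer, peel to $(\gamma',\gamma')$. Flip until both exponents are negative.
- If $\gamma'$ is an odd integer, peel the smaller exponent into $(\gamma'-\frac12,\gamma')$. Flips lead to $(\gamma,1)$ with $\frac12<\gamma<1$. One more flip gives $(-\gamma,1-2\gamma)$, and both of these are negative.

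Once both exponents are negative, choose a small rational $\varepsilon>0$ and proceed as follows:
$$\xrightarrow{\text{peel both sides}}(-\varepsilon,-\varepsilon)\xrightarrow{\text{flip}}(\varepsilon,\varepsilon)\xrightarrow{\text{peel}}(\varepsilon,2\varepsilon)\xrightarrow{\text{flip}}(-\varepsilon,0)\xrightarrow{\text{peel}}(0,0).$$
The last peel is allowed because the constant term of the density is positive on one side, and hence on both by (E1).

Now every point is regular, so property 1 holds. If $\alpha_1>0$, pass once more to the dual and discard all its atoms except the constant $1/f'(0)>0$. This gives property 3. Finally, setting this constant aside, peel every exponent $-\frac12$ to $\frac12$. This gives property 2. ∎
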